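# How Conservative Must SAT-based Distributed Synthesis Be? A Dichotomy for Fixed Contracts on Boolean Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sound algorithms for distributed synthesis often gain efficiency by strengthening the specification. This paper determines how much strengthening is unavoidable for Boolean networks in which every subsystem has at most one parent. We fix the system graph, a required contract $W'$ and a stronger contract $W$. The input consists of the subsystems, given as circuits with arbitrarily many additional inputs and wires. The task is to accept when $W$ is realizable and to reject when $W'$ is not. We show that this task reduces to one quantified satisfiability (QSAT) query if every behavior satisfying $W$ lies in a *nested* contract that implies $W'$. For every other pair of contracts it is NEXPTIME-hard.

As an application, we consider the contract "at most $k$ faults cause at most $\ell$ lost loads" on a pipeline. Its relaxation to $(k',\ell')$, with $k'\le k$ and $\ell'\ge\ell$, reduces to QSAT if $k'/(k+1)+\ell/(\ell'+1)<1$. Otherwise it is NEXPTIME-hard on every sufficiently long fixed pipeline.

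## I. Introduction

Distributed synthesis is hard even without dynamics. Sahin and Ozay [1] show that it is NEXPTIME-complete for networks of memoryless Boolean subsystems. They obtain a sound algorithm by projecting the assumption and distributing the guarantee. In effect, this replaces the contract by stronger *separable* contracts, whose assumption and guarantee are conjunctions of local formulas. Their algorithm is complete for separable contracts on forests, and their examples show that it can miss solutions otherwise.

One may ask how much of this loss is due to the method, and how much any efficient method must incur. We measure the loss by a pair of contracts $W\subseteq W'$. An algorithm only has to deliver $W'$, but it must succeed whenever $W$ is realizable. For which pairs is this possible?

We answer this question for all fixed pairs on all fixed forests. Separable contracts belong to a larger class, the nested contracts, for which a backward pass with least restrictive assumptions is complete. Our main result is that strengthening to nested contracts is optimal: every pair that this method does not handle is NEXPTIME-hard. The hard pairs are also exactly those for which, in some network, controllers that see all upstream inputs can realize $W$ while local controllers cannot realize even $W'$.

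Earlier classifications concern exact synthesis. They are stated in terms of the architecture [2], [3] or the number of unknown Boolean functions [4]. On pipelines, nestedness is a form of the known criterion that safety objectives with totally ordered residuals admit positional strategies [5]. The idea of extracting an order from a positional strategy, by letting the opponent offer sets of choices, is due to Ohlmann [6]. Our closure of a contract under such an order resembles the $\varepsilon$-completion of [7]. These three works concern a single objective.

A classification of single contracts would not settle our question, since a gap problem can be easy although the exact problems inside the gap are hard. For example, distinguishing 1-in-3 satisfiable instances from those that are not even not-all-equal satisfiable is tractable, while every finite constraint language sandwiched between the two is NP-hard [8]. Our theorem excludes this phenomenon for Boolean forests. The proof uses the long-code method of promise constraint satisfaction [8], the chain argument of [9], and the combinatorial gap theorem of Barto and Kozik [10]. The new step, Lemma 3, shows that any controller either supplies the short lists that this theorem needs or can be converted into a nested contract.

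In the second part of the paper, we apply the criterion to graceful degradation of a power distribution line and find the exact trade-off between tolerated faults and lost loads. To our knowledge, neither the dichotomy nor this threshold has appeared before.

## II. Preliminaries

### A. Boolean networks

A *forest* is an acyclic digraph in which every node has at most one parent, as in the completeness proof of [1]. A *pipeline* is a directed path. In formulas concerning node $i$, the index $c$ ranges over the children of $i$. The index $r$ ranges over the roots. An empty Cartesian product is a singleton.

A *frame* is a finite forest together with the variables that contracts may mention. At node $i$, these are finitely many Boolean external inputs with valuation $a_i\in\Sigma_i$, and finitely many Boolean outputs with valuation $o_i\in O_i$.

A *network* on the frame assigns to each node a system function
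$$f_i(u_i,a_i,z_i,x_i)=\big(o_i,(x_c)_c\big).$$
Here $u_i$ is the control input, $z_i$ collects the remaining external inputs, and $x_i$ is the internal input received from the parent. Roots have no internal input. The bit lengths of $u_i,z_i,x_i$ are not fixed by the frame, and $x_c$ may repeat bits of $o_i$. System functions are given as circuits unless truth tables are specified.

### B. Specifications

A *trace* is an element of $\Omega=\prod_i(\Sigma_i\times O_i)$. We identify a *contract* with its satisfying set $W\subseteq\Omega$. Every such set can be written as a conjunction of assumption-guarantee pairs.

Let $\Omega_i=\Sigma_i\times O_i\times\prod_c\Omega_c$ be the set of traces of the subtree at $i$. For $\sigma\subseteq\Omega_i$, let $\sigma[a]$ consist of the members of $\sigma$ with $a_i=a$. A *section* of $V\subseteq\Omega$ at $i$ is a set $\{w\in\Omega_i:(p,w)\in V\}$, where $p$ fixes all coordinates outside the subtree.

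**Definition 1.** A contract $V$ is *nested* if, for every non-root $i$ and every $a\in\Sigma_i$, the sets $\sigma[a]$ are totally ordered by inclusion as $\sigma$ ranges over the sections of $V$ at $i$.

### C. Control protocols and behaviors

A *local* protocol consists of functions $u_i=\pi_i(a_i,z_i,x_i)$. In an *informed* protocol, $u_i$ may also depend on the external inputs of all ancestors of $i$. A protocol *realizes* $W$ if all the traces it produces lie in $W$. The word *realizable* refers to local protocols.

Given a local protocol, let $F_i(x)\subseteq\Omega_i$ be the set of traces produced in the subtree when $x_i=x$. Different subtrees have disjoint external inputs, so
$$F_i(x)=\bigcup_{a,z}\Big(\{(a,o)\}\times\prod_cF_c(x_c)\Big),\tag{1}$$
where $(o,(x_c)_c)=f_i(\pi_i(a,z,x),a,z,x)$. The trace set of the network is $\prod_rF_r$.

**Definition 2.** The families $\mathcal B_i$ are defined from the leaves upward. A set $\tau\subseteq\Omega_i$ belongs to $\mathcal B_i$ if it is a union of *boxes*
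$$\{(a,o)\}\times\prod_c\tau_c,\qquad \tau_c\in\mathcal B_c,$$
with at least one box for each $a\in\Sigma_i$. A *distribution* of $\tau$ at $a$ is a tuple $(o,(\tau_c)_c)$ whose box is contained in $\tau$. The set of these tuples is $\Delta(\tau,a)$. A *behavior* is a product $\prod_r\beta_r$ with $\beta_r\in\mathcal B_r$.

Each $\Delta(\tau,a)$ is nonempty, and $\tau$ is the union of the boxes of its distributions. By (1), the trace set of a local protocol is a behavior. The same holds for an informed protocol, since (1) applies once the external inputs of the ancestors are fixed.

## III. Problem Statement

**Problem 1** ($\mathrm{Gap}(W,W')$). Fix a frame and contracts $W\subseteq W'$. Given a network on the frame, accept if $W$ is realizable and reject if $W'$ is not realizable. Either answer is allowed in the remaining case.

**Definition 3.** The pair $(W,W')$ is *bridged* if, for every behavior $\beta\subseteq W$, there is a nested contract $V_\beta$ with $\beta\subseteq V_\beta\subseteq W'$.

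This property does not depend on the subsystems, and it can be decided by finite enumeration.

**Theorem 1 (Dichotomy).** Fix a frame whose longest directed path has $h$ nodes, and fix $W\subseteq W'$.

(a) If $(W,W')$ is bridged, then $\mathrm{Gap}(W,W')$ reduces in polynomial time to one QSAT query with at most $2h$ quantifier blocks. For truth tables it is solvable in polynomial time. Moreover, $W'$ is realizable in every network in which an informed protocol realizes $W$.

(b) If $(W,W')$ is not bridged, then $\mathrm{Gap}(W,W')$ is NEXPTIME-hard, and it is NP-hard for truth tables. Moreover, there is a network in which an informed protocol realizes $W$ but $W'$ is not realizable.

Thus, unless EXPTIME = NEXPTIME, no deterministic exponential-time algorithm handles a pair that is not bridged. This includes algorithms that make exponentially many QSAT queries of polynomial size.

**Remark 1.** Part (a) does not extend to nodes with two parents. In the reduction of [1, Theorem 1], let a common child of the two subsystems evaluate the formula and output the result as $y_3$. Then the fixed separable contract $[True,y_3]$ is already NEXPTIME-hard.

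## IV. Algorithm

The algorithm runs one backward pass for each nested contract $V_\beta$. Its difference from [1] is that a subsystem reports a least restrictive assumption for each obligation it might have. The subsystem does not know which obligation is in force, so it meets the strongest one it can.

> **Algorithm 1** Nested_Synthesis
>
> **Require:** a network and a bridged pair $(W,W')$
>
> 1. For each behavior $\beta\subseteq W$, set $V=V_\beta$ and form the formula $\Lambda_V$ of Section IV-A.
> 2. If some $\Lambda_V$ is true, accept and use the corresponding protocol.
> 3. Otherwise reject.

### A. Least restrictive assumptions and controller synthesis

Fix a nested contract $V$. Let $\mathcal C_i$ consist of $\Omega_i$ and all intersections of sections of $V$ at $i$. For a non-root $i$ and fixed $a$, the sets $\sigma[a]$ with $\sigma\in\mathcal C_i$ still form a chain. For $\sigma\in\mathcal C_i$, define
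$$\lambda_i(x,\sigma)\;=\;\forall a,z\ \exists u\ \bigvee_{(\sigma_c)\in\prod_c\mathcal C_c}\Big[\{(a,o)\}\times\prod_c\sigma_c\subseteq\sigma\ \wedge\ \bigwedge_c\lambda_c(x_c,\sigma_c)\Big],\tag{2}$$
where $(o,(x_c)_c)=f_i(u,a,z,x)$. Let $\Lambda_V$ be the disjunction of $\bigwedge_r\lambda_r(\sigma_r)$ over all $(\sigma_r)\in\prod_r\mathcal C_r$ with $\prod_r\sigma_r\subseteq V$.

When $\Lambda_V$ is true, fix a true disjunct $(\sigma_r)$ and define a local protocol as follows.

- Root $r$ plays a witness $u$ for $\lambda_r(\sigma_r)$ at its current $(a,z)$.
- A non-root $i$ with inputs $(a,z,x)$ considers all $\sigma\in\mathcal C_i$ for which $\lambda_i(x,\sigma)$ holds. The set $\Omega_i$ is always one of them. It chooses one with the smallest $\sigma[a]$ and plays a witness $u$ for it.

### B. Algorithm analysis

**Proposition 1.** Let $V$ be nested. If $\Lambda_V$ is true, the protocol above realizes $V$. If some informed protocol realizes $V$, then $\Lambda_V$ is true.

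*Proof.* For the first claim, we show by induction from the leaves that $\lambda_i(x,\sigma)$ implies $F_i(x)\subseteq\sigma$ at every non-root $i$. Fix $a,z$, and let $\sigma^*$ be the set chosen by the controller. By (2) and the induction hypothesis, the corresponding term of (1) lies in $\sigma^*[a]\subseteq\sigma[a]$. The same step at a root gives $F_r\subseteq\sigma_r$. Hence $\prod_rF_r\subseteq V$.

For the second claim, fix the external inputs of the ancestors of $i$, and let $x$ be the resulting internal input. We show by induction that $\lambda_i(x,\sigma)$ holds whenever the trace set of the subtree lies in $\sigma\in\mathcal C_i$.

For given $a,z$, take the control $u$ played by the informed protocol. The trace sets $F_c$ of the children then satisfy $\{(a,o)\}\times\prod_cF_c\subseteq\sigma$. Enlarge the factors one at a time, each to the largest set that preserves this inclusion. An enlarged factor consists of the traces that complete each member of some set of outside valuations to a member of $V$. It therefore belongs to $\mathcal C_c$, and the induction hypothesis gives (2). Enlarging the root factors inside $V$ in the same way gives $\Lambda_V$. ∎

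*Proof of Theorem 1(a).* If Algorithm 1 accepts, some $V_\beta\subseteq W'$ is realizable. If an informed protocol realizes $W$, its trace set is a behavior $\beta\subseteq W$. The protocol then realizes $V_\beta$, so the algorithm accepts. Local protocols are a special case of informed ones.

Since the frame and contracts are fixed, $\bigvee_\beta\Lambda_{V_\beta}$ contains a bounded number of copies of the circuits. Its quantified subformulas occur positively, so it has a prenex form with at most $2h$ blocks. For truth tables, (2) can be tabulated from the leaves in polynomial time. ∎

### C. Optimality

We now prove Theorem 1(b). Fix a behavior $\beta=\prod_r\beta_r\subseteq W$ such that no nested contract lies between $\beta$ and $W'$. In particular, $W'$ is not nested. Hence the forest has a non-root node, and there is a trace $w^\sharp\notin W'$. Put
$$J=\{(i,\tau,w): i\text{ is not a root},\ \tau\in\mathcal B_i,\ w\in\Omega_i\},\qquad M=|J|.$$

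We reduce from 3-colorability of a graph $\Gamma$ on $\{0,1\}^m$ whose adjacency relation is given by a circuit. This problem is NEXPTIME-complete [11]. For a vertex set $U$, let $L(U)$ be the set of proper 3-colorings of the subgraph induced on $U$. We use the following special case of [10, Corollary 1].

**Lemma 1 (Barto and Kozik).** For every $M\ge1$ there are integers $\kappa_0\ge\dots\ge\kappa_M\ge2$ with the following property. Let $\Gamma$ have at least $\kappa_0$ vertices. For each $s$ and each vertex set $U$ of size $\kappa_s$, let $I_s(U)\subseteq L(U)$ satisfy $1\le|I_s(U)|\le M$. Suppose that every chain $U_0\supseteq\dots\supseteq U_M$ with $|U_s|=\kappa_s$ has indices $s<s'$ and a coloring $t\in I_s(U_s)$ with $t|_{U_{s'}}\in I_{s'}(U_{s'})$. Then $\Gamma$ is 3-colorable.

Adding isolated vertices, we assume $2^m\ge\kappa_0$. Call $U$ *small* if $|U|\le\kappa_0$.

**The network $S_\Gamma$.** A *task* for node $i$ is a pair $(U,g)$, where $U$ is small, $L(U)\ne\emptyset$, and $g:L(U)\to\mathcal B_i$ is any function. Given such a task and $a\in\Sigma_i$, a *move for* $t\in L(U)$ consists of an output $o$ and tasks $(U_c,g_c)$ for the children such that
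$$U_c\subseteq U\ \text{ for all }c,\qquad \big(o,(g_c(t|_{U_c}))_c\big)\in\Delta(g(t),a).$$
Every $t$ has a move, since the $g_c$ may be constant. A *menu* lists one move for each $t\in L(U)$.

Each internal input is a task or a special symbol $\sharp$. The subsystems act as follows.

- On a task, $z_i$ selects a menu, $u_i$ selects a coloring $t$, and the subsystem outputs the move listed for $t$.
- On $\sharp$, the subsystem outputs the $o_i$-coordinate of $w^\sharp$ and sends $\sharp$ to its children.
- At a root, $z_r$ also selects a small set $U$. If $L(U)\neq\emptyset$, the root acts on the task $(U,g)$ with $g\equiv\beta_r$. Otherwise it acts as on $\sharp$.

Every task has a single encoding, with $U$ sorted, so a child learns nothing but its task. Unused codes of $z_i$ and $u_i$ are read as a default valid choice, and unused codes of $x_i$ are read as $\sharp$.

Each subsystem handles a bounded number of vertex names, makes a bounded number of adjacency tests, and otherwise consults constant-size tables. Thus $S_\Gamma$ is computable in polynomial time. Each subsystem has $O(m)$ input bits, so its truth table has polynomial size when $\Gamma$ is given explicitly.

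**Lemma 2.** If $\Gamma$ is 3-colorable, then $W$ is realizable in $S_\Gamma$.

*Proof.* Let $\chi$ be a proper coloring. The symbol $\sharp$ never occurs. On a task $(U,g)$, let the controller select $\chi|_U$. By the definition of a move and induction from the leaves, the subtree then produces only traces in $g(\chi|_U)$. Hence $F_r\subseteq\beta_r$ for every root. ∎

For the converse, fix a local protocol that realizes $W'$ in $S_\Gamma$. Every small $U$ has $L(U)\ne\emptyset$. Otherwise the environment could select $U$ at all roots, supply the input coordinates of $w^\sharp$, and obtain the trace $w^\sharp$.

For a small $U$, a coloring $t\in L(U)$, a non-root $i$ and $\tau\in\mathcal B_i$, define
$$P_{U,t}(i,\tau)=\bigcup\big\{F_i(U',g'):\ (U',g')\text{ is a task for }i,\ U'\subseteq U,\ g'(t|_{U'})=\tau\big\}.$$

Fix any node $i$, a task $(U,g)$ for it, and $a\in\Sigma_i$. If $i$ is a root, take $g\equiv\beta_i$. There is a coloring $t$ such that *every* move for $t$ is output in response to some menu. If not, we could choose for each $t$ a move that is never output. These moves would form a menu, on which the subsystem must output one of them.

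For this $t$, equation (1) gives
$$\{(a,o)\}\times\prod_cP_{U,t}(c,\tau_c)\subseteq F_i(U,g)\quad\text{for all }(o,(\tau_c)_c)\in\Delta(g(t),a),\tag{3}$$
because the tasks of the children in a move can be chosen independently. At a root, the right-hand side is $F_r$.

For $j=(i,\tau,w)\in J$, let
$$D_U(j)=\{t\in L(U): w\notin P_{U,t}(i,\tau)\}.$$
If $U'\subseteq U$, then $P_{U',t|_{U'}}(i,\tau)\subseteq P_{U,t}(i,\tau)$. Therefore
$$t\in D_U(j)\ \Longrightarrow\ t|_{U'}\in D_{U'}(j).\tag{4}$$

**Lemma 3.** For every small $U$ there is $j\in J$ with $1\le|D_U(j)|\le M$.

*Proof.* Suppose that every nonempty $D_U(j)$ has more than $M$ elements. There are at most $M$ such sets, so we can choose pairwise distinct representatives $t_j\in D_U(j)$. We construct a nested contract between $\beta$ and $W'$. For a non-root $i$, put
$$K_i(\tau)=\bigcap_{t\in L(U)}P_{U,t}(i,\tau)=\{w\in\Omega_i:D_U(i,\tau,w)=\emptyset\}.$$

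*Step 1: an order on $\mathcal B_i$.* Fix a non-root $i$, an input $a$, and a nonempty $\mathcal T\subseteq\mathcal B_i$. Since the representatives are distinct, there is $g:L(U)\to\mathcal T$ with
$$g(t_{(i,\tau,w)})=\tau\quad\text{whenever }\tau\in\mathcal T\text{ and }w\notin K_i(\tau).$$
For each such $j=(i,\tau,w)$, the set $F_i(U,g)$ is contained in $P_{U,t_j}(i,\tau)$, which omits $w$. Hence $F_i(U,g)\subseteq K_i(\tau)$ for all $\tau\in\mathcal T$.

Apply (3) to $(U,g)$ and $a$, and set $\tau^*=g(t)\in\mathcal T$. Since $K_c(\tau_c)\subseteq P_{U,t}(c,\tau_c)$, every $\tau\in\mathcal T$ satisfies
$$\{(a,o)\}\times\prod_cK_c(\tau_c)\subseteq K_i(\tau)\quad\text{for all }(o,(\tau_c)_c)\in\Delta(\tau^*,a).\tag{5}$$
Start with $\mathcal T=\mathcal B_i$, remove $\tau^*$, and repeat. The order of removal is a total order $\preceq_{i,a}$ such that (5) holds whenever $\tau^*\preceq_{i,a}\tau$. At a root, let $\preceq_{r,a}$ be equality.

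*Step 2: the contract.* Define, from the leaves upward,
$$N_i(\tau)=\bigcup_{a}\ \bigcup_{\tau^*\preceq_{i,a}\tau}\ \bigcup_{(o,(\tau_c)_c)\in\Delta(\tau^*,a)}\Big(\{(a,o)\}\times\prod_cN_c(\tau_c)\Big).\tag{6}$$
By induction, the terms with $\tau^*=\tau$ give $\tau\subseteq N_i(\tau)$. By induction and (5), $N_i(\tau)\subseteq K_i(\tau)$ at every non-root. Applying (3) at a root then gives $N_r(\beta_r)\subseteq F_r$. So $V=\prod_rN_r(\beta_r)$ satisfies
$$\beta\subseteq V\subseteq\prod_rF_r\subseteq W'.$$

*Step 3: nestedness.* Fix a non-root $i$ and all coordinates outside its subtree. Expand (6) along the path from the root to $i$. Each resulting term either disagrees with the fixed coordinates or contributes a whole set $N_i(\tau)$. Thus every section of $V$ at $i$ is a possibly empty union of sets $N_i(\tau)$.

By (6), $N_i(\tau)[a]$ grows with $\tau$ in the total order $\preceq_{i,a}$. These sets and their unions therefore form a chain. Hence $V$ is nested, contrary to the choice of $\beta$. ∎

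*Proof of Theorem 1(b).* Suppose that $W'$ is realizable in $S_\Gamma$. Choose $j(U)$ by Lemma 3 and set $I_s(U)=D_U(j(U))$. In any chain $U_0\supseteq\dots\supseteq U_M$, two of the $M+1$ indices $j(U_s)$ coincide. By (4), the hypothesis of Lemma 1 holds, so $\Gamma$ is 3-colorable. Together with Lemma 2, this proves NEXPTIME-hardness. Explicit graphs give NP-hardness for truth tables.

For the last claim, take $\Gamma$ with girth greater than $\kappa_0$ and chromatic number greater than 3 [12]. Then $W'$ is not realizable in $S_\Gamma$. However, every small $U$ has a proper coloring $\chi_U$. An informed controller knows the set $U$ selected at its root. On a task $(U',g)$, where necessarily $U'\subseteq U$, it can select $\chi_U|_{U'}$. The induction of Lemma 2 shows that this protocol realizes $W$. ∎

## V. Illustrative Examples

**Example 1.** Every separable contract $\bigwedge_iA_i\to\bigwedge_iG_i$ is nested. Let $A$ and $G$ be the conjunctions over a subtree. Each section there is one of $\neg A$, $A\to G$ and $True$, and these form a chain. Theorem 1(a) with $W=W'$ therefore covers the contracts of [1, Theorem 3].

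**Example 2.** The two-node contracts $[e_1\oplus e_2,\,y_2]$ and $[True,\,y_1\vee y_2]$ are the counterexamples to completeness in [1, Examples 2 and 3]. Both are nested: once $e_2$ is fixed, each section at node 2 is either $y_2$ or $True$. Algorithm 1 is complete for both contracts, whatever the subsystems are. The conservatism in those examples is thus avoidable.

**Example 3.** On a two-node pipeline, let $o_1,o_2$ be $b$-bit numbers for a fixed $b\ge1$, and let the contracts mention no inputs. Take
$$W:\ o_2=o_1,\qquad W':\ o_2\not\equiv o_1+1\pmod{2^b}.$$
The set $W$ is a behavior. In a nested $V\supseteq W$, the largest section at node 2 contains every value of $o_2$, so $V\not\subseteq W'$. The gap problem is NEXPTIME-hard, although $W$ allows only a $2^{-b}$ fraction of the traces and $W'$ forbids only that fraction.

## VI. Case Study

Consider a power distribution line with $n$ stages, modeled as a pipeline. The bit $a_i$ indicates a fault at stage $i$, and the bit $o_i$ indicates that its load is lost. Graceful degradation is expressed by the contract
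$$B(k,\ell):\qquad \sum_ia_i\le k\ \longrightarrow\ \sum_io_i\le\ell .$$
Tolerating as many faults as possible under a qualitative guarantee is studied in [13]. Here both sides carry a budget, and a stage need not know how much of either budget has been used upstream.

**Theorem 2.** Fix integers $0\le k'\le k$ and $0\le\ell\le\ell'$. If
$$\frac{k'}{k+1}+\frac{\ell}{\ell'+1}<1,\tag{7}$$
then $(B(k,\ell),B(k',\ell'))$ is bridged on every pipeline. Otherwise, on every sufficiently long pipeline it is not bridged, and its gap problem is NEXPTIME-hard.

*Proof.* Write $a_{\le j}$ and $o_{\le j}$ for the partial sums. Call a trace *safe* if $a_{\le j}\le k$ implies $o_{\le j}\le\ell$ for every $j$. Let $R\subseteq B(k,\ell)$ be the set of safe traces.

A safe prefix stays safe when $(a,0)$ is appended, for either value of $a$. By induction from the last stage, $R$ is a behavior. In any behavior, every prefix of a trace has a continuation without faults. Hence every behavior inside $B(k,\ell)$ lies in $R$. The pair is therefore bridged if and only if some nested $V$ satisfies $R\subseteq V\subseteq B(k',\ell')$.

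Assume (7). We use a capped version of the usual Lagrangian score:
$$\theta_{n+1}=0,\qquad \theta_i=\min\Big\{1,\ \frac{o_i}{\ell'+1}+\theta_{i+1}\Big\}-\frac{a_i}{k+1},\qquad V=\Big\{\theta_1\le\frac{\ell}{\ell'+1}\Big\}.$$
For a fixed prefix of length $i-1$, the score $\theta_1$ is a nondecreasing function of $\theta_i$. The sections at $i$ are thus sublevel sets of $\theta_i$, so $V$ is nested. Unrolling the recursion shows that $\theta_1$ is the minimum of
$$T_0=\frac{o_{\le n}}{\ell'+1}-\frac{a_{\le n}}{k+1}\qquad\text{and}\qquad T_j=1+\frac{o_{\le j-1}}{\ell'+1}-\frac{a_{\le j}}{k+1}\quad(1\le j\le n).$$

A safe trace with at most $k$ faults has $T_0\le\ell/(\ell'+1)$. A safe trace whose $(k+1)$-th fault is at stage $j$ has $T_j\le\ell/(\ell'+1)$. Hence $R\subseteq V$.

A trace outside $B(k',\ell')$ has at most $k'$ faults and at least $\ell'+1$ losses. All of $T_0,\dots,T_n$ are then at least $1-k'/(k+1)$, which exceeds $\ell/(\ell'+1)$ by (7). Hence $V\subseteq B(k',\ell')$.

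The Appendix shows that no such $V$ exists when (7) fails and $n$ is large. Theorem 1(b) then gives hardness. ∎

For $k,\ell\ge1$ and sufficiently long pipelines, Theorem 2 has the following consequences.

- Exact synthesis for $B(k,\ell)$ is NEXPTIME-hard, even when $k=\ell=1$.
- If all $k$ faults must be tolerated, the smallest loss bound on the easy side is $\ell'=(k+1)\ell$.
- Half the faults and twice the losses, $(k',\ell')=(\lceil k/2\rceil,2\ell)$, is always on the easy side. For odd $k$, lowering $2\ell$ to $2\ell-1$ makes the problem NEXPTIME-hard.

## VII. Conclusion

For fixed contracts on Boolean forests, strengthening to nested contracts solves every gap problem that is not NEXPTIME-hard. The same criterion determines when local controllers can be guaranteed to deliver $W'$ wherever informed controllers deliver $W$. For fault and loss budgets on long pipelines, the criterion becomes the single inequality (7).

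We have not optimized the dependence on the frame and the contracts, and the constants in both reductions can be very large. The lower bound uses interconnections whose width grows with the instance. The complexity of recognizing bridged pairs, and an explicit counterpart of (7) for branching trees, remain open.

## Appendix

### Necessity of the budget inequality

Put $d=k+1-k'\ge1$ and $\delta=\ell'+1-\ell\ge1$. Failure of (7) is equivalent to
$$k'\ell\ge d\delta.\tag{8}$$
In particular, $k',\ell\ge1$ and $d\le k$. Suppose that $V$ is nested and $R\subseteq V\subseteq B(k',\ell')$.

**Low and high states.** Let $Q=\{0,\dots,d\}\times\{0,\dots,\ell\}$, and write $\mathbf 0$ for its origin. For $q\in Q$, let $R_i(q)\subseteq\Omega_i$ consist of the suffixes with $a_i=0$ that are safe when the fault and loss counters start from $q$. A prefix $p$ of length $i-1$ *supports* $q$ if $\{p\}\times R_i(q)\subseteq V$. We use two facts.

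1. Every all-zero prefix supports $\mathbf 0$, since $R\subseteq V$.
2. Let $p$ support $q$. Let $y$ be a block that begins with the letter $(0,0)$, has $\mu$ faults and $\nu$ losses, and ends before stage $n$. If $q+(\mu,\nu)\in Q$, then $py$ supports $q+(\mu,\nu)$. This holds because the loss counter stays at most $\ell$ throughout $y$.

Call $q$ *low at $i$* if every prefix of length $i-1$ that supports $\mathbf 0$ also supports $q$. Call it *high at $i$* if the reverse implication holds. Since the sets $\sigma[0]$, for sections $\sigma$ at $i\ge2$, form a chain, every state is low or high. The state $\mathbf 0$ is both.

There are at most $3^{|Q|}$ patterns of low and high states. Let $H=k+\ell'+2$. For large $n$, some $\delta+1$ positive multiples of $H$, all at most $n-H$, have the same pattern. Call these stages *marked*. From now on, low and high refer to this pattern.

A vector $(\mu,\nu)$ of nonnegative integers is a *rise* if there is a low $q\in Q$ such that $q+(\mu,\nu)$ is in $Q$ and is high. Suppose a prefix supports $\mathbf 0$ at a marked stage other than the last. It then supports $q$. By fact 2, a block with $\mu$ faults and $\nu$ losses extends it to a prefix that supports $q+(\mu,\nu)$, and hence $\mathbf 0$, at the next marked stage.

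**The vector $(d,\ell)$ is a rise.** It suffices to show that the state $(d,\ell)$ is high. Otherwise it is low, and the all-zero prefix supports it at the first marked stage. Continue that prefix with $(0,0)$, then $k'$ letters $(1,0)$, then $\ell'+1$ letters $(0,1)$, and then zeros. This suffix is safe from $(d,\ell)$, because the fault counter reaches $d+k'=k+1$ before any further loss. The resulting trace lies in $V$ but violates $B(k',\ell')$, a contradiction.

**Lemma 4.** Let $(\mu,\nu)$ be a rise with $\nu\ge1$, and let $b,c\ge0$ be integers with $b\nu\ge c\mu$. Then there is a list of at most $c$ rises whose first coordinates sum to at most $b$ and whose second coordinates sum to at least $c$.

*Proof.* We use induction on $\nu+c$, as in Euclid's algorithm. If $c=0$, take the empty list.

If $c\ge\nu$, then $b\ge\mu$ and $(b-\mu)\nu\ge(c-\nu)\mu$. Take $(\mu,\nu)$ together with the list for $(b-\mu,c-\nu)$.

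Now let $0<c<\nu$. If $b\ge\mu$, take $(\mu,\nu)$ alone. Otherwise, let $q$ be a low state witnessing the rise. The state $q+(b,c)$ lies in $Q$. If it is high, then $(b,c)$ is a rise and suffices. If it is low, then $(\mu-b,\nu-c)$ is a rise with $b(\nu-c)\ge c(\mu-b)$, and the induction hypothesis applies to it. ∎

By (8), Lemma 4 applies to the rise $(d,\ell)$ with $(b,c)=(k',\delta)$. Start from the all-zero prefix at the first marked stage, and use the listed rises between consecutive marked stages. This gives a prefix that supports $\mathbf 0$ and has at most $k'$ faults and at least $\delta$ losses.

Append $(0,0)$, then $\ell$ letters $(0,1)$, and then zeros. The resulting trace lies in $V$. It has at most $k'$ faults and at least $\delta+\ell=\ell'+1$ losses, contradicting $V\subseteq B(k',\ell')$. This completes the proof of Theorem 2. ∎
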